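# How much stronger is the common-flow relaxation of the Steiner problem?

Claude

*Autonomous unpublished manuscript*

## Abstract

Polzin and Vahdati Daneshmand showed that their common-flow relaxation is strictly stronger than Liu's two-terminal relaxation, even when the latter includes flow-balance constraints. We study the size of the difference. We allow the weaker side all valid inequalities that involve at most $k$ non-root terminals, together with flow-balance and in-degree constraints.

For directed networks with $r$ terminals and variables bounded by $0\le x\le 1$, the worst-case ratio is $\Theta(\min\{\sqrt r,\,r/k\})$. If the bounds $x\le1$ are dropped from the common-flow relaxation, the supremum of the ratio is exactly $2$ for every fixed $k$. For $k=o(r)$, we give undirected unit-cost networks on which the common-flow relaxation is exact and the ratio is at least $8/7-o(1)$. Without the flow-balance and in-degree constraints, the $k$-terminal relaxation has undirected integrality gap at least $6/5-o(1)$ for $k=o(r)$. This matches the best published lower bound for $k=1$.

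*Keywords:* Steiner problem; Relaxation; Common flow; Integrality gap

## 1. Introduction

In the Steiner problem, one looks for a cheapest tree that joins a given set of terminals in a network. Polzin and Vahdati Daneshmand [12] ordered the classical linear relaxations of this problem by strength and placed a new one, the common-flow relaxation $LP_{F^2}$, at the top. Below it lies Liu's relaxation $LP_{2T}$ [9].

Both programs examine pairs of terminals. Liu's program may choose fresh flows for each pair, whereas the common-flow program must use the same flow to a terminal in all pairs. In [12] the two are separated by small examples, one of which has the values $14$ and $13.5$. We know of no earlier analysis of the worst case.

Our aim is to find out how far this separation can be improved. We compare $LP_{F^2}$ with the relaxation $LP_{kT}$, which treats every set of $k$ terminals exactly. For directed networks we obtain matching upper and lower bounds (Theorems 7 and 8). For undirected networks we obtain constant separations that persist for all $k=o(r)$, on instances that $LP_{F^2}$ solves exactly (Theorems 11 and 12).

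The closest earlier results concern integrality gaps for $k=1$, that is, for the flow or dicut relaxation.

- On directed networks, Zosin and Khuller [15] proved a gap of $\Omega(\sqrt r)$, and Li and Laekhanukit [8] proved one that is polynomial in the number of vertices.
- On undirected networks, the best published bounds are $6/5$ from below [13] and $1.898$ from above [10].
- With flow-balance constraints, the published undirected lower bounds are $36/31$ against the integer optimum [2] and $8/7$ against the hypergraphic relaxation [5]; see [13, Table 1].

Stronger flow hierarchies are developed in [6,11], and gaps for lift-and-project hierarchies on directed networks appear in [16,17]. An integrality gap alone does not answer our question, since we need instances whose gap is detected by $LP_{F^2}$. Our directed construction builds on [15], and our last construction builds on [13].

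### 1.1. Definitions

An instance is a directed network $(V,A,c)$ with $c\ge0$ and terminals $R=\{z_0,\dots,z_{r-1}\}$, where $r\ge3$. The terminal $z_0$ is the root, and every member of $R_1:=R\setminus\{z_0\}$ is reachable from it. Vertices outside $R$ are Steiner vertices. An undirected network is represented by replacing each edge with two opposite arcs of the same cost.

An arc set *reaches* $K\subseteq R_1$ if it contains a path from $z_0$ to every member of $K$. The least cost of reaching $R_1$ is $\mathrm{OPT}$. We often identify a terminal $z_t$ with its index $t$, and we put $[n]:=\{1,\dots,n\}$.

The arcs entering and leaving $v$ form the sets $\delta^-(v)$ and $\delta^+(v)$. For $f\in\mathbb R^A$, we write $f(A')=\sum_{a\in A'}f_a$ and define the *excess*
$$\operatorname{ex}_f(v):=f(\delta^-(v))-f(\delta^+(v)).$$
A *unit flow to* $z_t$ is a vector $f\ge0$ with excess $1$ at $z_t$, excess $-1$ at $z_0$, and excess $0$ elsewhere.

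The optimal value of a program $LP$ is $v(LP)$. A binary variable can be relaxed to $0\le x_a\le1$ or just to $x_a\ge0$. The choice turns out to matter for $LP_{F^2}$. We use the first convention and mark the second with the superscript $\infty$.

Our directed examples contain arcs of cost zero. Giving these arcs a small positive cost preserves our lower bounds and changes our upper bounds arbitrarily little.

## 2. The relaxations

This section introduces the programs to be compared and a tool for bounding $LP_{F^2}$ from below.

### 2.1. The $k$-terminal relaxations

A vector $x$ *supports* $K\subseteq R_1$ if there is a random arc set $T$ that always reaches $K$ and satisfies $\Pr[a\in T]\le x_a$ for every arc $a$. This is a polyhedral condition. For $1\le k\le r-1$, consider

$$\boxed{LP_{kT}}\qquad \sum_{a\in A}c_ax_a\to\min,$$
$$x\text{ supports }K\quad(K\subseteq R_1,\ |K|\le k),\tag{1.1}$$
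$$0\le x_a\le1\quad(a\in A).\tag{1.2}$$

The flow-balance constraints [7] and the in-degree constraints are
$$\operatorname{ex}_x(v)\le0\quad(v\in V\setminus R),\tag{2.1}$$
$$x(\delta^-(z_0))=0,\qquad x(\delta^-(v))\le1\quad(v\in V).\tag{2.2}$$

Adding (2.1) gives $LP_{kT+FB}$, and adding both groups gives $LP_{kT*}$. Every minimal Steiner arborescence satisfies these constraints, so
$$v(LP_{kT})\le v(LP_{kT+FB})\le v(LP_{kT*})\le \mathrm{OPT}.$$

By flow decomposition, $LP_{1T}$ is Wong's relaxation $LP_F$ [14], which asks for a unit flow $y^t\le x$ to every $z_t\in R_1$. Likewise, $LP_{1T+FB}$ is $LP_{F+FB}$.

Liu's relaxation, as stated in [12], asks for vectors $f^0,f^1,f^2\ge0$ for each pair $z_i,z_j\in R_1$, subject to three conditions:

- $f^0+f^1+f^2\le x$;
- $f^0+f^1$ and $f^0+f^2$ are unit flows to $z_i$ and $z_j$;
- the excess of $f^0$ is at least $-1$ at the root and nonnegative elsewhere.

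The following standard argument shows that our notation agrees with that of [12].

**Lemma 1.** *Such vectors exist if and only if $x$ supports $\{z_i,z_j\}$.*

**Proof.** Given the vectors, put $\lambda(z_0)=1+\operatorname{ex}_{f^0}(z_0)$ and $\lambda(v)=\operatorname{ex}_{f^0}(v)$ for $v\ne z_0$. Then $\lambda$ is a probability distribution.

Decompose the three vectors into paths and discard cycles. From $f^0$ we get a random path that starts at $z_0$ and ends at a vertex with distribution $\lambda$. From $f^1$ and $f^2$ we get random paths that start at vertices with distribution $\lambda$ and end at $z_i$ and $z_j$. Couple the paths so that these three vertices coincide, and let $T$ be their union.

Conversely, a set reaching both terminals contains three arc-disjoint, possibly empty paths of this shape. Take the expectations of their incidence vectors. □

### 2.2. The common-flow relaxation

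The program of [12] has a vector $y^t$ for each $z_t\in R_1$ and a vector $\check y^{ij}$ for each unordered pair in $R_1$:

$$\boxed{LP_{F^2}}\qquad \sum_{a\in A}c_ax_a\to\min,$$
$$y^t\text{ is a unit flow to }z_t,\tag{3.1}$$
$$\operatorname{ex}_{\check y^{ij}}(z_0)\ge-1,\qquad \operatorname{ex}_{\check y^{ij}}(v)\ge0\quad(v\ne z_0),\tag{3.2}$$
$$0\le\check y^{ij}_a\le\min\{y^i_a,y^j_a\}\quad(a\in A),\tag{3.3}$$
$$y^i_a+y^j_a-\check y^{ij}_a\le x_a\quad(a\in A),\tag{3.4}$$
$$x\text{ satisfies (1.2) and (2.1).}\tag{3.5}$$

It is shown in [12] that $v(LP_{2T+FB})\le v(LP_{F^2})\le\mathrm{OPT}$. By (3.3) and (3.4),
$$y^i_a,\quad \check y^{ij}_a,\quad y^i_a-\check y^{ij}_a,\quad y^i_a+y^j_a-\check y^{ij}_a\quad\text{all lie in }[0,x_a].\tag{3.6}$$

### 2.3. Potentials

We use weak duality in the following form. A *potential* assigns to each vertex $v$ a linear form
$$\varphi_v=\sum_t\pi_t(v)Y_t+\sum_{\{i,j\}}\sigma_{ij}(v)Y_{ij}-\theta(v)X,$$
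where $\sigma\ge0$, $\theta\ge0$, $\theta$ vanishes on $R$, and $\varphi_{z_0}=0$.

Given a feasible solution and an arc $a=[u,v]$, let $\Delta_a$ be the value of $\varphi_v-\varphi_u$ at $Y_t=y^t_a$, $Y_{ij}=\check y^{ij}_a$, $X=x_a$.

**Lemma 2.** *For every potential and every feasible solution of $LP^\infty_{F^2}$,*
$$\sum_{a\in A}\Delta_a\ge\sum_t\pi_t(z_t).$$
*If $\sigma=0$, this also holds for every feasible solution of $LP_{F+FB}$.*

**Proof.** Collecting the terms at each vertex gives
$$\sum_a\Delta_a=\sum_v\Big(\sum_t\pi_t(v)\operatorname{ex}_{y^t}(v)+\sum_{\{i,j\}}\sigma_{ij}(v)\operatorname{ex}_{\check y^{ij}}(v)-\theta(v)\operatorname{ex}_x(v)\Big).$$
The root contributes nothing. By (3.1), the terms with $\pi$ sum to $\sum_t\pi_t(z_t)$. The other terms are nonnegative by (3.2) and (2.1). □

## 3. Directed networks

In this section we determine the worst-case ratio for directed networks under both conventions.

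### 3.1. An upper bound

We include the following elementary bounds for completeness and do not claim them as new.

**Lemma 3.** $\mathrm{OPT}\le10\min\{\sqrt r,\,r/k\}\cdot v(LP_{kT})$.

**Proof.** Let $x$ be optimal, with cost $\Lambda$. By (1.1), any $k$ terminals can be reached at cost at most $\Lambda$. Hence
$$\mathrm{OPT}\le\lceil(r-1)/k\rceil\Lambda\le2(r/k)\Lambda.$$

For the other bound we may assume $\Lambda>0$. Suppose that $q$ terminals remain to be reached, and put $\rho=\Lambda/\sqrt q$. We claim that some $j\ge1$ of them can be reached at cost at most $5j\rho$. This is clear if one of them is within distance $\rho$ of the root, so assume that none is.

For a remaining terminal $z_t$, let
$$E_t=\{[u,v]\in A:\ \operatorname{dist}(z_0,v)\le2\Lambda,\ \operatorname{dist}(v,z_t)\le\rho\}.$$
Condition (1.1) provides a random path to $z_t$ that uses each arc $a$ with probability at most $x_a$. Its expected length is at most $\Lambda$, so with probability at least $1/2$ its length is at most $2\Lambda$. In that case its arcs in $E_t$ have total length at least $\rho$. Thus $\sum_{a\in E_t}c_ax_a\ge\rho/2$.

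Summing over $t$, we find an arc that belongs to $j\ge q\rho/(2\Lambda)=\sqrt q/2$ of the sets $E_t$. Through the head of this arc, the corresponding terminals can be reached at cost at most $2\Lambda+j\rho\le5j\rho$. This proves the claim.

Repeating the step reaches all terminals at cost at most $5\Lambda\sum_{q=1}^{r-1}q^{-1/2}\le10\Lambda\sqrt r$. □

### 3.2. The construction

We first need a device that absorbs a limited amount of excess. A *drain of size $L$* has Steiner vertices $d_i,d'_i$ and terminals $d''_i$ for $i\in[L]$. Its arcs are
$$[z_0,d_i],\qquad[d_i,d'_j],\qquad[d'_j,d''_j]\qquad(i,j\in[L]).$$
To *attach* a vertex $v$ to the drain, we add the arcs $[v,d_i]$ for all $i$. All these arcs have cost zero.

**Lemma 4.** (I) *If $x$ satisfies (1.2) and (2.1), its total value on the attaching arcs is at most $L$.*

(II) *Let numbers $\varepsilon_v\ge0$ with sum at most $L-1$ be given for the attached vertices. Then $x$ can be chosen on the drain and the attaching arcs so that:*

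- *each $v$ sends $\varepsilon_v$ to the drain;*
- *(2.1) and (2.2) hold at the drain vertices;*
- *$x$ supports the set of all drain terminals, using drain arcs only.*

**Proof.** (I) Sum (2.1) over all $d_i$ and $d'_i$. The only arcs leaving this set are the $L$ arcs $[d'_j,d''_j]$, each of value at most $1$.

(II) Give the value $\varepsilon_v/L$ to $[v,d_i]$, the value $1/L$ to $[z_0,d_i]$ and $[d_i,d'_j]$, and the value $1$ to $[d'_j,d''_j]$. Every drain vertex receives at most $1$, and every Steiner vertex of the drain sends exactly $1$. To support the terminals, reach all of them through one uniformly chosen $d_i$. □

Let $n\ge12$ be divisible by $4$, and let $1\le m\le n/2$. We define a network $N(n,m)$ with terminals $z_0,\dots,z_n$ and further terminals in drains.

Below, $S$ ranges over the subsets of $[n]$ of size $2m-1$. The letter $B$ ranges over the sets of $m$ disjoint pairs from $[n]$, and $V(B)$ is the union of these pairs. The Steiner vertices outside the drains are
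$$u_S,\qquad g_{B,e}\ \ (e\in B),\qquad w_B,\qquad w'_B,\qquad q^1_t,\ q^2_t\ \ (t\in[n]).$$
There are six classes of arcs. The last column is used in Lemma 6.

| Class | Arc | Range | Cost | Value of $x$ |
|---|---|---|---|---|
| $A_1$ | $[z_0,u_S]$ | all $S$ | $2m-1$ | $\eta$ |
| $A_2$ | $[u_{V(B)\setminus\{t\}},g_{B,e}]$ | $t\in e\in B$ | $0$ | $\xi$ |
| $A_3$ | $[g_{B,e},w_B]$ | $e\in B$ | $0$ | $\xi$ |
| $A_4$ | $[w_B,w'_B]$ | all $B$ | $1$ | $\xi$ |
| $A_5$ | $[w'_B,q^i_t]$ | $t\in V(B)$, $i=1,2$ | $0$ | $\xi/2$ |
| $A_6$ | $[q^i_t,z_t]$ | $t\in[n]$, $i=1,2$ | $0$ | $1/2$ |

All vertices $g_{B,e}$ and $q^i_t$ are attached to one drain of size $n+1$. If $m\ge2$, all vertices $w_B$ are attached to a second drain of size $L=3n/4$. If $m=1$, there is no second drain and we put $L=0$.

The passage from a set to its one-element extensions, followed by a paid arc, is taken from Zosin and Khuller [15]. We add the layer of pairs and the drains. The pairs make $LP_{F^2}$ need about twice as much capacity on $A_3$ as $LP_{kT*}$ does. The second drain can absorb the smaller amount but not the larger one, and the overflow must cross the paid arcs $A_4$.

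**Lemma 5.** *On $N(n,m)$, $v(LP_{F^2})\ge n-L$. On $N(n,1)$, even $v(LP^\infty_{F^2})\ge n$.*

**Proof.** Let the potential be zero at the root and in the drains, and put
$$\varphi_{u_S}=\sum_{t\in S}Y_t,\qquad \varphi_{g_{B,\{i,j\}}}=Y_{ij}+\sum_{t\in V(B)\setminus\{i,j\}}Y_t,$$
$$\varphi_{w_B}=\varphi_{w'_B}=\sum_{t\in V(B)}Y_t,\qquad \varphi_{q^1_t}=\varphi_{q^2_t}=\varphi_{z_t}=Y_t.$$
By (3.6), the following bounds hold.

- On $A_1$, $\Delta_a\le(2m-1)x_a$.
- On the arc from $u_{V(B)\setminus\{i\}}$ to $g_{B,\{i,j\}}$, $\Delta_a=\check y^{ij}_a-y^j_a\le0$.
- On $A_3$, $\Delta_a=y^i_a+y^j_a-\check y^{ij}_a\le x_a$.
- On all other arcs, $\Delta_a\le0$.

Lemma 2 therefore gives
$$(2m-1)x(A_1)+x(A_3)\ge n.$$
Flow balance at the vertices $w_B$ and Lemma 4(I) give $x(A_3)\le x(A_4)+L$. So the cost $(2m-1)x(A_1)+x(A_4)$ is at least $n-L$. For $m=1$, Lemma 4 is not needed, and the bounds $x\le1$ are never used. □

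**Lemma 6.** *Suppose $(2m-1)k\le n/4$, and put $\alpha=\binom n{2m-1}\big/\binom{n-k}{2m-1}$. Then $\alpha\le4/3$, and on $N(n,m)$,*
$$v(LP_{kT*})\le\alpha\Big(2m-1+\frac{n-2m+1}{2m}\Big).$$

**Proof.** The number $1/\alpha$ is the probability that a random $(2m-1)$-subset of $[n]$ avoids $k$ given elements. It is at least $1-(2m-1)k/n\ge3/4$.

Let $\mu=1\cdot3\cdots(2m-1)$ be the number of ways to split $2m$ elements into pairs. Use the values in the table with
$$\eta=\binom{n-k}{2m-1}^{-1},\qquad \xi=\eta/\mu.$$
Since $n-k\ge3(2m-1)$, we have $\eta\le1/3$. Moreover, $x(A_1)=\alpha$ and
$$\beta:=x(A_4)=\eta\binom n{2m}=\alpha\,\frac{n-2m+1}{2m}\le\frac{2n}{3m}.$$
This gives the stated cost.

(I) *Degree constraints.* Put $\gamma=\eta\binom{n-1}{2m-1}$, so that $1\le\gamma\le\alpha$. Before the drains are used, the totals at the Steiner vertices are as follows.

| Vertex | Entering | Leaving |
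|---|---|---|
| $u_S$ | $\eta$ | $(n-2m+1)\eta$ |
| $g_{B,e}$ | $2\xi$ | $\xi$ |
| $w_B$ | $m\xi$ | $\xi$ |
| $w'_B$ | $\xi$ | $2m\xi$ |
| $q^i_t$ | $\gamma/2$ | $1/2$ |

As $\mu\ge m$, all entering totals are at most $1$. Each $z_t$ with $t\in[n]$ receives exactly $1$, and no arc enters the root.

The vertices $u_S$ and $w'_B$ satisfy (2.1). The vertices $g_{B,e}$ and $q^i_t$ have nonnegative excess, with total
$$m\beta+n(\gamma-1)\le 2n/3+n/3=n.$$
The vertices $w_B$ have total excess $(m-1)\beta$. This is zero for $m=1$ and at most $2n/3\le L-1$ otherwise. By Lemma 4(II), all these excesses can be sent to the drains. Then (2.1) and (2.2) hold, and hence so does (1.2).

(II) *Support.* The drain terminals are supported on their own arcs. It therefore suffices to consider $K\subseteq[n]$ with $|K|=k$.

Choose one set $S\subseteq[n]\setminus K$ of size $2m-1$ uniformly. For each $t\in K$, choose uniformly a pairing $B_t$ of $S\cup\{t\}$ and an index $i\in\{1,2\}$. Let $e$ be the pair of $B_t$ that contains $t$. Let $T$ be the union of the paths
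$$z_0,\ u_S,\ g_{B_t,e},\ w_{B_t},\ w'_{B_t},\ q^i_t,\ z_t\qquad(t\in K).$$

An arc of $A_1$ is used with probability at most $\eta$, and an arc of $A_6$ with probability at most $1/2$.

An arc with index $B$ can be used only if $V(B)$ contains exactly one element $t$ of $K$. It is then necessary that $S=V(B)\setminus\{t\}$ and $B_t=B$, which has probability $\xi$. For an arc of $A_5$, the choice of $i$ halves this probability. Thus $x$ supports $K$. □

### 3.3. The worst-case ratio

**Theorem 7.** *Let $r\ge3$, $1\le k\le r-1$ and $M=\min\{\sqrt r,\,r/k\}$. Every directed network with $r$ terminals satisfies*
$$v(LP_{F^2})\le10M\cdot v(LP_{kT}).$$
*There is a directed network with $r$ terminals on which*
$$v(LP_{F^2})\ge\frac M{176}\cdot v(LP_{kT*})>0.$$

**Proof.** The first statement follows from Lemma 3. If $M<32$, a unit-cost star proves the second. So assume $M\ge32$, and put
$$n=4\lfloor r/12\rfloor,\qquad M'=\min\{\sqrt n,\,n/k\},\qquad m=\lfloor M'/8\rfloor.$$
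Then $n\ge r/4$, and so $M'\ge M/4\ge8$. It follows that $M'/16\le m\le M'/8$ and $(2m-1)k\le n/4$.

The network $N(n,m)$ has at most $2+11n/4\le r$ terminals. Supply any missing terminals by zero-cost arcs from the root. With potential $0$ at these terminals and value $1$ on these arcs, Lemmas 5 and 6 remain valid. They give $v(LP_{F^2})\ge n/4$ and
$$v(LP_{kT*})\le\frac43\Big(2m+\frac n{2m}\Big)\le\frac43\Big(\frac{M'}4+\frac{8n}{M'}\Big)\le\frac{11n}{M'},$$
where the last step uses $M'\le n/M'$. The value $v(LP_{kT*})$ is positive, because every path to $z_1$ has positive cost. The ratio is at least $M'/44\ge M/176$. □

**Corollary 7.1.** *On directed networks with $r$ terminals, the worst-case ratio $v(LP_{F^2})/v(LP_{2T+FB})$ is $\Theta(\sqrt r)$. The integrality gaps of $LP_{kT}$, $LP_{kT+FB}$ and $LP_{kT*}$ are all $\Theta(\min\{\sqrt r,\,r/k\})$.*

In particular, the order of the gap does not improve until $k$ exceeds $\sqrt r$. Beyond that point, it improves only as much as one gets by splitting the terminals into groups of size $k$.

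### 3.4. Dropping the upper bounds

**Theorem 8.** *Every network satisfies $v(LP^\infty_{F^2})\le2\,v(LP^\infty_{F+FB})$. On $N(n,1)$, for $k\le n/4$,*
$$v(LP^\infty_{F^2})=\mathrm{OPT}=n,\qquad v(LP_{kT*})\le\frac{n(n+1)}{2(n-k)}.$$
*Hence, for every fixed $k$, the supremum of $v(LP^\infty_{F^2})/v(LP_{kT*})$ over directed networks is exactly $2$. The same holds with $LP_{kT+FB}$ or $LP^\infty_{kT+FB}$ in the denominator.*

**Proof.** If $(x,y)$ is feasible for $LP^\infty_{F+FB}$, then $(2x,y,0)$ is feasible for $LP^\infty_{F^2}$. This gives the upper bound, since each of the three denominators is at least $v(LP^\infty_{F+FB})$.

In $N(n,1)$, any two of $z_1,\dots,z_n$ can be reached at cost $2$, and the drain terminals cost nothing. Hence $\mathrm{OPT}\le n$. The remaining bounds are Lemmas 5 and 6 with $m=1$. Finally, let $n\to\infty$. □

**Corollary 8.1.** *On directed networks, the bounds $x\le1$ can increase the value of the common-flow relaxation by a factor of $\Omega(\sqrt r)$. So can the equations $x(\delta^-(z))=1$ for $z\in R_1$, when added to $LP^\infty_{F^2}$.*

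**Proof.** Combine Theorem 7 for $k=1$ with the upper bound of Theorem 8. For the second statement, note that Lemma 5 uses $x_a\le1$ only on arcs that enter terminals. □

This contrasts with Corollary 11.1 of [12], according to which the same equations never improve the dicut relaxation.

### 3.5. The last level

For $k=r-1$, the program $LP_{kT}$ is exact. The next example shows that no earlier level of $LP_{kT+FB}$ dominates $LP_{F^2}$.

**Example 1.** Let $n=r-1$. Take Steiner vertices $u_i$ for $i\in[n]$ and $w_i,w'_i$ for $i\in[n-1]$. The arcs $[z_0,u_i]$ and $[w_i,w'_i]$ have cost $1$. The arcs of cost zero are $[u_1,z_1]$, $[u_n,z_n]$ and
$$[u_i,w_i],\quad[u_{i+1},w_i],\quad[w'_i,z_i],\quad[w'_i,z_{i+1}],\quad[w_i,z_0]\qquad(i\in[n-1]).$$
The potential
$$\varphi_{u_i}=\varphi_{z_i}=Y_i,\qquad\varphi_{w_i}=Y_{i,i+1},\qquad\varphi_{w'_i}=Y_i+Y_{i+1}$$
has $\Delta_a\le c_ax_a$ on every arc. By Lemma 2, $v(LP_{F^2})\ge n$.

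The vector $x\equiv1/2$ satisfies (2.1) and costs $n-1/2$. We show that it supports $R_1\setminus\{z_j\}$ for every $j$.

Let $Q_0$ be the path $z_0,u_1,z_1$, and let $Q_n$ be the path $z_0,u_n,z_n$. For $0<i<n$, let $Q_i$ be the arborescence that reaches $z_i$ and $z_{i+1}$ through $w_i$. It enters $w_i$ from $u_{i+1}$ if $i<j$, and from $u_i$ otherwise. These arc sets are disjoint, except that $Q_{j-1}$ and $Q_j$ share $[z_0,u_j]$.

Colour the sets with two colours so that $Q_{j-1}$ and $Q_j$ agree and all other consecutive sets differ. Each colour class reaches $R_1\setminus\{z_j\}$, and no arc lies in both classes. Choosing a class uniformly proves the claim. Hence $v(LP_{(r-2)T+FB})<v(LP_{F^2})$.

## 4. Undirected networks

On undirected networks, all ratios considered here are at most $1.898$, because $\mathrm{OPT}\le1.898\,v(LP_F)$ [10, Theorem 1.1]. In this section we show that constant separations persist for all $k=o(r)$. The results hold with or without the bounds $x\le1$.

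### 4.1. With flow-balance and in-degree constraints

For $n\ge6$, the network $U_n$ has terminals $z_0,\dots,z_n$. Its Steiner vertices are $u_i$ for $i\in[n]$, $b_{ij}$ for unordered pairs $\{i,j\}\subseteq[n]$, and $h_{ij,t}$ for such pairs and $t\in[n]\setminus\{i,j\}$. All edges have cost $1$. They are
$$(z_0,u_i),\quad(u_i,z_i),\quad(u_j,h_{ij,t}),\quad(h_{ij,t},b_{ij}),\quad(h_{ij,t},z_t),\quad(b_{ij},z_i),$$
where $i$ and $j$ play symmetric roles.

**Lemma 9.** *On $U_n$, $v(LP^\infty_{F^2})=v(LP_{F^2})=\mathrm{OPT}=2n$.*

**Proof.** The paths $z_0,u_i,z_i$ show that $\mathrm{OPT}\le2n$. Take the potential
$$\varphi_{u_i}=Y_i,\qquad\varphi_{h_{ij,t}}=Y_{ij}+Y_t,\qquad\varphi_{b_{ij}}=Y_i+Y_j,\qquad\varphi_{z_i}=2Y_i.$$
Along the six kinds of edges, in the order listed, its differences are
$$Y_i,\quad Y_i,\quad Y_t-(Y_j-Y_{ij}),\quad(Y_i+Y_j-Y_{ij})-Y_t,\quad Y_t-Y_{ij},\quad Y_i-Y_j.$$
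By (3.6), each of these forms takes a value in $[-x_a,x_a]$ on every arc $a$. So $\Delta_a\le x_a$ for both orientations of every edge. Lemma 2 gives the lower bound $2n$. □

**Lemma 10.** *On $U_n$, for $1\le k\le n/6$,*
$$v(LP_{kT*})\le\frac{7n}4+\frac{kn}{n-1}.$$

**Proof.** Put $D=2(n-1)(n-2)$. Define $x$ as follows, with value zero on all other arcs.

| Arc | $[z_0,u_j]$ | $[u_j,h_{ij,t}]$ | $[h_{ij,t},b_{ij}]$ | $[h_{ij,t},z_t]$ | $[b_{ij},z_i]$ |
|---|---|---|---|---|---|
| $D\cdot x_a$ | $2k(n-2)$ | $1$ | $1$ | $2$ | $n-2$ |

The five kinds of arcs contribute $kn/(n-1)$, $n/2$, $n/4$, $n/2$ and $n/2$ to the cost, which gives the stated total.

(I) *Degree constraints.* The entering and leaving totals are $k/(n-1)$ and $1/2$ at $u_j$. They are $2/D$ and $3/D$ at $h_{ij,t}$, and $(n-2)/D$ and $2(n-2)/D$ at $b_{ij}$. The root receives $0$, and every other terminal receives $1$. Thus (2.1) and (2.2) hold.

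(II) *Support.* Fix $K\subseteq[n]$ with $|K|=k$. To each ordered triple $(i,j,t)$ of distinct indices, assign a set $Z(i,j,t)\subseteq K$ consisting of:

- $t$, if $t\in K$;
- $i$, if $i\in K$ and $j\notin K$;
- both $i$ and $j$, if both lie in $K$ and $i<j$.

Consider the arborescence that follows $z_0,u_j,h_{ij,t}$ and continues both to $z_t$ and, through $b_{ij}$, to $z_i$ and $z_j$. The *piece* of the triple is the union of the paths in this arborescence from $z_0$ to $Z(i,j,t)$. We say that the piece *serves* $Z(i,j,t)$.

Every arc $a$ belongs to at most $Dx_a$ pieces. For $[z_0,u_j]$, this holds because a nonempty piece has $i\in K$ or $t\in K$. For the arcs at $b_{ij}$, it holds because at most one of the triples $(i,j,t)$ and $(j,i,t)$ serves a member of $\{i,j\}$. For the other arcs it is immediate.

Let $s\in K$. Each three-element set containing $s$ gives exactly four pieces that serve $s$: two with $s$ in the last position, and one for each other choice of the last index. So exactly $4\binom{n-1}2=D$ pieces serve $s$.

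Call a piece *shared* if it serves at least two terminals. At most $(k-1)(n-2)$ three-element sets contain $s$ and another member of $K$. Hence at most $4(k-1)(n-2)$ shared pieces serve $s$. A piece serves at most three terminals, so the number of shared pieces that serve one of them is at most
$$12(k-1)(n-2)<D.$$

We can therefore colour the shared pieces greedily with $D$ colours, so that pieces serving a common terminal get different colours. For each $s\in K$, give the colours still missing at $s$ to the pieces that serve only $s$, one colour to each piece. Now every colour class reaches $K$.

Let $T$ be the union of the pieces of a uniformly chosen colour. Each nonempty piece is chosen with probability $1/D$, so $\Pr[a\in T]\le x_a$. □

Lemmas 9 and 10 together give the following.

**Theorem 11.** *For $n\ge6$ and $1\le k\le n/6$, the undirected unit-cost network $U_n$, which has $n+1$ terminals and $O(n^3)$ edges, satisfies*
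$$v(LP_{F^2})=\mathrm{OPT},\qquad v(LP_{kT*})\le\Big(\frac78+\frac k{2(n-1)}\Big)\mathrm{OPT}.$$

### 4.2. Without the additional constraints

We now adapt the simplex instances of Vicari [13], which rest on the embedding technique of [3]. The lattice, the constant $6/5$ and the observation that flow balance detects the gap are due to Vicari. What we add is a fractional solution that supports any $o(r)$ terminals simultaneously, at asymptotically no extra cost.

Let $\ell\ge1$ and $s=3\ell+1$. The network $W_{n,\ell}$ has the root $z_0$ and one vertex for each vector $v\in\mathbb Z^n_{\ge0}$ with at most three nonzero entries and coordinate sum $|v|\in\{s,s+1\}$. Two such vectors are joined by an edge of cost $1$ if they differ by a unit vector $e_t$. The root is joined to every vector of sum $s$ by an edge of cost $2s$. The other terminals are $z_t=se_t$ for $t\in[n]$.

**Theorem 12.** *For $1\le k\le n-2$, the network $W_{n,\ell}$ satisfies $v(LP_{F+FB})=v(LP_{F^2})=\mathrm{OPT}$ and*
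$$v(LP_{kT})\le\frac{n(n-1)}{(n-k)(n-k-1)}\Big(\frac{5\ell+2}{6\ell+2}+\frac kn\Big)\mathrm{OPT}.$$

**Proof.** (I) *Exactness.* The star at $z_0$ costs $2sn$. Take the potential
$$\varphi_v=2\sum_tv_tY_t-(|v|-s)X.$$
On an arc of cost $1$, we have $\Delta_a=\pm(2y^t_a-x_a)\le x_a$ for some $t$. On an arc at the root, $\Delta_a\le2sx_a$. Lemma 2 gives $v(LP_{F+FB})\ge2sn$, so all three values equal $2sn$.

(II) *A family of paths.* For distinct $t,i,j\in[n]$ and $u\in[\ell]$, define a path $P(t,i,j,u)$ from $z_0$ to $z_t$. Its first arc leads to the *start vertex*
$$(\ell+u)e_i+(2\ell+1-u)e_j.$$
It then performs $s$ rounds. In each round it adds $e_t$ and then subtracts another unit vector. It subtracts $e_j$ in rounds $1,\dots,\ell$ and $e_i$ in rounds $\ell+1,\dots,2\ell$. After that it removes the remaining copies of $e_j$, and then those of $e_i$.

An *occurrence* is a pair consisting of one of these paths and a unit-cost arc on it. The occurrence is *early* if the arc is the subtraction of a round $p\le\ell$. In $P(t,i,j,u)$, this arc subtracts $e_j$ and ends at
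$$p\,e_t+(\ell+u)e_i+(2\ell+1-u-p)e_j.\tag{4.1}$$

The path $P(i,j,t,\ell+1-p)$ has the start vertex $(2\ell+1-p)e_j+(\ell+p)e_t$. In round $\ell+u$, it also subtracts $e_j$ and arrives at (4.1). We have thus assigned to every early occurrence a non-early occurrence of the same arc, which we call its *mate*. The mate determines $t,i,j,u$ and $p$, so the assignment is injective.

(III) *The fractional solution.* Put
$$\xi=\frac1{\ell(n-k)(n-k-1)}.$$
For a unit-cost arc $a$, let $x_a$ be $\xi$ times the number of non-early occurrences of $a$. On the arcs at the root, start from zero. For each triple $(i,j,u)$ with $i\ne j$, add $k\xi$ on the arc from the root to the corresponding start vertex. The cost of $x$ is
$$\xi\ell n(n-1)\big((n-2)(2s-\ell)+2sk\big).$$
As $\mathrm{OPT}=2sn$, this is at most the stated bound.

Fix $K\subseteq[n]$ with $|K|=k$. Call $P(t,i,j,u)$ *active* if $t\in K$ and $i,j\notin K$. Every $t\in K$ has exactly $1/\xi$ active paths. Choose one of them uniformly for each $t$, and let $T$ be the union.

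Each triple $(i,j,u)$ belongs to at most $k$ active paths. So $\Pr[a\in T]\le x_a$ holds on the arcs at the root.

For a unit-cost arc $a$, the probability $\Pr[a\in T]$ is at most $\xi$ times the number of occurrences of $a$ on active paths. Replace each early one among them by its mate. The mate lies on a path to a terminal $z_i$ with $i\notin K$, and such a path is not active. Hence the resulting non-early occurrences are all distinct, and $\Pr[a\in T]\le x_a$.

Thus $x$ supports $K$. Replacing each $x_a$ by $\min\{x_a,1\}$ preserves this property and gives (1.2). □

**Corollary 12.1.** *If $k=o(r)$, the integrality gap of $LP_{kT}$ on undirected networks with $r$ terminals is at least $6/5-o(1)$.*

**Proof.** Take $n=\ell=r-1$. □

## 5. Conclusion

### 5.1. Summary of the ratios

The table lists the worst-case ratios. In the last three rows, $k=o(r)$ and $r\to\infty$.

| Networks | Ratio | Worst case |
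|---|---|---|
| directed | $v(LP_{F^2})/v(LP_{kT*})$ | $\Theta(\min\{\sqrt r,\,r/k\})$ |
| directed | $v(LP^\infty_{F^2})/v(LP_{kT*})$ | $2$ |
| undirected | $v(LP_{F^2})/v(LP_{kT*})$ | between $8/7$ and $1.898$ |
| undirected | $v(LP_{F^2})/v(LP_{kT})$ | between $6/5$ and $1.898$ |

The exact undirected constants remain open. The first row is tight in the number of terminals only. Its networks can have superpolynomially many Steiner vertices, and we make no claim of tightness in $|V|$.

### 5.2. Remarks

The results also limit the effect of cutting planes. A feasible point of $LP_{kT}$ satisfies every inequality with nonnegative coefficients that is valid for all arc sets reaching some fixed set of at most $k$ terminals.

This includes inequalities obtained by shrinking. Contract the classes of a partition of $V$ in which at most $k+1$ classes contain terminals, and pick one terminal from each such class other than that of the root. An arc set reaching the chosen terminals reaches all terminals of the contracted network. So every nonnegative inequality valid for that network holds for $LP_{kT}$ after lifting. Contraction of this kind underlies the lifting of facets in [4] and the local cuts in [1].

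Consequently, all such inequalities with $o(r)$ terminals, taken together, leave the dicut relaxation with a gap of at least $6/5-o(1)$ on $W_{n,n}$. Even with flow-balance and in-degree constraints, they leave a gap of at least $8/7-o(1)$ on $U_n$. The polynomial-size program $LP_{F^2}$ closes both gaps completely.
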